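\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\Th}{\mathit{Th}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Age}{\mathrm{Age}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\EXP}{\text{-}\mathrm{EXPTIME}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Srt}{\mathfrak{S}}
\newcommand{\sem}[2]{\mathcal{M}_{#1}\llbracket #2\rrbracket}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}

\title{Decidability of Higher-Order Constrained Horn Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Defunctionalization reduces higher-order constrained Horn clauses (HoCHC) to
first-order ones by adding closures to the background theory. We characterise
the background theories over which HoCHC, and hence the defunctionalized
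problem, is decidable. Our theories have one sort of individuals and equality.
They are otherwise arbitrary and need not be closed under negation.

Give first-order clauses order $1$, and let $k\geq 2$. We prove that if a single
problem of order $k$ is solvable over a theory but over none of its finite
abstractions, then solvability at order $k$ is $\Pi^0_1$-hard. Consequently,
order $k$ is decidable exactly when finite abstraction is complete and
effective. For a finite set of constraints with satisfiability in exponential
time, such as any finite set of linear integer constraints, this gives a
dichotomy. Either all satisfiable conjunctions have solutions with a bounded
number of distinct values, and all orders are decidable, or order $2$ is already
$\Pi^0_1$-complete.

The complexity hypothesis is needed. For every $k\geq 1$ there are two difference
constraints on a real interval over which order $k$ is decidable and order $k+1$
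is not, so that no computable translation lowers the order even by one. Finally,
for well-quasi-ordered theories whose finite substructures are recognisable,
including dense order and integer gap-order, we determine exactly which sorts of
parameters preserve decidability.
\end{abstract}

\section{Introduction}

\subsection{Background}

Constrained Horn clauses separate the generation of verification conditions from
their solution \cite{BGMR15}. Cathcart Burn, Ong and Ramsay \cite{COR18} extended
the format to higher-order programs by allowing relations to take relations as
arguments. Pham, Ramsay and Ong \cite{PRO18} then showed that defunctionalization
reduces these higher-order constrained Horn clauses (HoCHC) to first-order ones,
soundly and completely. Their reduction changes the background theory by adding
a datatype of closures. They name this as a weakness of the method and ask how a
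theory coupled with closures can be handled.

The most basic form of that question concerns decidability. First-order clauses
are decidable over several infinite theories, including dense order \cite{KKR95}
and integer gap-order \cite{Rev93}. Which theories remain decidable when
relations may be passed as arguments? For a theory that does not, which sorts of
closures are responsible?

If the theory has disequality and an infinite model, a closure can hold an
arbitrarily long chain of distinct values, and undecidability follows easily.
However, constraint languages are not required to be closed under negation
\cite{COR18,PRO18}, and the decidable arithmetic fragment of Ong and Wagner
\cite{OW19} is not. Without disequality, a program may be unable to check that
two guessed values differ. This leaves room for decidable theories of unknown
kinds. We show that every decidable theory is decidable for the same reason: its
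solvable problems remain solvable after the universe is collapsed to finitely
many cells.

\subsection{Related work}

\paragraph{Decidable classes of HoCHC}
Ong and Wagner \cite{OW19} prove that resolution is refutationally complete for
HoCHC. They obtain decidability for finite theories and for a
Bernays--Sch\"onfinkel--Ramsey fragment with simple integer constraints, which
they reduce to finitely many finite structures. Theorems~\ref{thm:char}
and~\ref{thm:dich} are converses to this method. Initial limit Datalog
\cite{CORW21} and higher-order MSL constraints \cite{JJR23} regain decidability
by restricting sorts and the form of clauses. Jin and Mathur \cite{JM26} derive
decidability from bounded model properties for first-order theories generated by
recursion schemes, with a fixed finite set of variable names. On the negative
side, particular formalisms are known to be undecidable, including higher-order
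limit Datalog \cite{CORW21} and order-2 pushdown register automata \cite{MRT17}.
We know of no earlier criterion that covers all background theories.

\paragraph{Expressive power}
On ordered databases, Datalog of order $k$ captures $(k-1)\EXP$ \cite{CNR19}.
With negation, the ordering can be dropped \cite{CKNR25}. We have neither an
ordering nor negation. Our main tool, Proposition~\ref{prop:prog}, combines the
higher-order counters of \cite{Jon01,CNR19} with an idea from the study of
homomorphism-closed queries: instead of testing values for equality, one examines
every way in which they might coincide. That idea is used by Feder and Vardi
\cite{FV03} for Datalog and by Bourgaux et al.\ \cite{BCKRT21} for existential
rules. The step from decidability to finite approximation follows the pattern of
the Rice--Shapiro theorem \cite{Rog67}.

\paragraph{Well-quasi-orders}
Our decision procedure for monadic parameters terminates by the standard argument
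for well-structured systems \cite{FS01}. Sets of data values are ordered much as
in data nets \cite{LNORW08}. Over the integers, the result extends Revesz's
first-order decidability theorem \cite{Rev93} to clauses with unary predicates as
parameters.

\subsection{Contributions}

All results assume one sort of individuals, with equality.
\begin{enumerate}
\item Over any theory and at any order $k\geq2$, either finite abstraction is
complete or solvability is $\Pi^0_1$-hard (Theorem~\ref{thm:main}). This yields
a necessary and sufficient condition for decidability (Theorem~\ref{thm:char}).
\item For finitely many constraints with satisfiability in $(k-1)\EXP$,
$k\geq2$, order $k$ is decidable if and only if a bounded number of values
suffices to satisfy every satisfiable conjunction (Theorem~\ref{thm:dich}).
\item For every $k\geq1$, some theory is decidable at order $k$ and undecidable
at order $k+1$ (Corollary~\ref{cor:hier}).
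\item For finitely many constraints that are well-quasi-ordered and have
recognisable finite substructures, a set of parameter sorts is decidable if and
only if the constraints are bounded as in item~2 or all the sorts are monadic
(Theorem~\ref{thm:sorts}).
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:closures} shows how
to compute with closures in the absence of disequality.
Section~\ref{sec:theories} classifies theories, Section~\ref{sec:sorts}
classifies sorts, and Section~\ref{sec:concl} concludes. Proofs not given in the
main text are in Appendices~\ref{app:prelim}--\ref{app:sorts}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Constraint languages}

A \emph{background theory} $\Th$ is a class of structures, called its
\emph{models}, over a computable relational signature. The relation symbols are
called \emph{constraints}. All universes are non-empty, and equality between
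variables is always allowed. A one-sorted constraint language in the sense of
\cite{PRO18} takes this form if we introduce a symbol for each permitted formula
and for each equation $y=t$ with $t$ a permitted term.

Throughout, $\tau$ is a finite set of constraints, and models are identified with
their $\tau$-reducts. We write $A\to B$, and say that $A$ \emph{maps to} $B$, if
there is a homomorphism from $A$ to $B$. Substructures are induced. Let
$\Age_\tau$ be the class of finite $\tau$-structures isomorphic to a substructure
of a model, and $\Sat_\tau$ the class of those that map to a model. A finite
structure can be read as the conjunction of its facts, with its elements as
variables. Thus $\Sat_\tau$ is the satisfiability problem for conjunctions of
constraints from $\tau$.

\subsection{Higher-order logic}

Relational sorts $\rho$, argument sorts $\sigma$ and goal terms $M$ are given by
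\begin{align*}
\rho &::= o \mid \sigma\to\rho \qquad\qquad \sigma ::= \iota\mid\rho\\
M &::= x \mid R\,x_1\cdots x_r \mid x=y \mid \true\mid\false
 \mid M\land M\mid M\lor M\\
&\quad\mid \exists x{:}\iota.\,M\mid M\,M\mid \lambda x{:}\sigma.\,M,
\end{align*}
with the usual sorting rules. Here $R$ is a constraint, and the arguments of $R$
and $=$ have sort $\iota$. Quantifiers over relations are omitted, since they can
be instantiated with universal relations \cite[Section~3.3]{PRO18}. We put
\[
\mathrm{ord}(\iota)=0,\quad \mathrm{ord}(o)=1,\quad
\mathrm{ord}(\sigma\to\rho)=\max\{\mathrm{ord}(\sigma)+1,\mathrm{ord}(\rho)\}.
\]
Relations between individuals therefore have order $1$, whereas \cite{PRO18}
gives them order $2$.

We use the monotone semantics. Over a structure $A$, the poset $\sem{A}{\iota}$
is the discretely ordered universe, $\sem{A}{o}=\{0\leq1\}$, and
$\sem{A}{\sigma\to\rho}$ consists of the monotone functions, ordered pointwise.
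Each $\sem{A}{\rho}$ is a complete lattice with pointwise joins, and goal terms
are monotone in their free variables.

\subsection{Logic program safety problems}

A \emph{problem} $\PP=(\Delta,P,G)$ consists of a finite set $\Delta$ of
top-level relational variables, a program $P$ that defines each of them by a goal
term, and a goal $G$ of sort $o$. Only variables of $\Delta$ occur free in $P$
and $G$. We write $X\,\bar x=F$ for the definition $X=\lambda\bar x.\,F$. A
\emph{$\tau$-problem} uses only constraints from $\tau$. A problem has
\emph{order $k$} if all its subterms have sorts of order at most $k$.

Over a structure $A$, the program has a monotone one-step consequence operator
$T_P$. Its \emph{iterates} are $\alpha_0=\bot$ and
$\alpha_{\xi+1}=T_P(\alpha_\xi)$, with joins at limit ordinals. They increase to
the least fixed point $\mu_A$. We say that $A$ \emph{refutes} $\PP$ if $G$ is
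true under $\mu_A$. The problem is \emph{solvable over} a class of structures if
no member refutes it. For the class $\Th$, this is the monotone safety problem,
which is equivalent to solvability of the corresponding Horn clauses
\cite{COR18}.

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j\EXP$ is
deterministic time $\exp_j(n^{O(1)})$. The next lemma collects standard facts,
which are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:basic}
Let $\PP$ be a $\tau$-problem of order $k\geq1$.
\begin{enumerate}
\item[(i)] If $A$ refutes $\PP$ and $A\to B$, then $B$ refutes $\PP$.
\item[(ii)] If $A$ refutes $\PP$, so does a finite substructure of $A$.
\item[(iii)] Whether a finite structure refutes $\PP$ is decidable, uniformly in
$\PP$. For fixed $\PP$ it is in $(k-1)\EXP$.
\end{enumerate}
\end{lemma}

Hence solvability over $\Th$, over $\Age_\tau$ and over $\Sat_\tau$ coincide. In
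particular, if $\Sat_\tau$ is decidable, then solvability of $\tau$-problems is
in $\Pi^0_1$.

\subsection{Finite abstractions}

\begin{definition}
A \emph{finite abstraction} of $\Th$ on $\tau$ is a finite set $\BB$ of finite
$\tau$-structures such that every member of $\Sat_\tau$ maps to a member of
$\BB$.
\end{definition}

For example, split the universe of a theory with one model into finitely many
cells, and let a constraint hold of some cells if it holds of some elements of
them. By Lemma~\ref{lem:basic}, a problem that is solvable over a finite
abstraction is solvable over $\Th$.

\begin{definition}
$\Th$ is \emph{bounded} on $\tau$ if there is an $n$ such that every member of
$\Sat_\tau$ has a homomorphism to a model that takes at most $n$ values.
\end{definition}

Equivalently, $\Th$ has a finite abstraction $\BB\subseteq\Sat_\tau$. In one
direction, take the members of $\Age_\tau$ with at most $n$ elements, up to
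isomorphism. In the other, compose homomorphisms. Solvability over such a $\BB$
is the same as solvability over $\Th$, which gives the following.

\begin{lemma}\label{lem:bounded}
If $\Th$ is bounded on $\tau$, then solvability of $\tau$-problems of arbitrary
order is decidable.
\end{lemma}

For instance, any finite set of integer constraints $x\leq y$, $x\leq c$ and
$x\geq c$ is bounded, because solutions can be clamped to an interval containing
the constants. The constraint $x<y$ is not bounded.

\section{Computing with closures}\label{sec:closures}

\subsection{Overview}

For a binary relation $S$, write $S+(u,v)$ for
$\lambda x\,y.\ S\,x\,y\lor(x=u\land y=v)$, and write $\emptyset$ for an empty
relation. Over $(\mathbb{Q},<)$, consider
\[
\nm{Grow}\ m\ S \;=\; \nm{Use}\ m\ S\ \lor\
 \exists x.\ m<x\land \nm{Grow}\ x\ (S+(m,x)).
\]
Defunctionalization turns $S$ into a list of pairs. Starting from $\emptyset$,
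it is the successor relation of an arbitrarily long chain, which $\nm{Use}$ can
treat as a work tape. Now suppose that no guard such as $m<x$ is available. Then
$x$ may repeat an earlier value, $S$ may contain cycles, and a simulated machine
may accept when it should not.

The remedy is to demand success in several continuations after each guess. One
continuation treats $x$ as new. For each earlier element, another treats $x$ as a
copy of that element. One of these assumptions is true, so wrong acceptance is
excluded. When $x$ really is new, the other continuations compute on a
homomorphic image of the values guessed. They do no harm if the property being
tested is preserved by homomorphisms.

\subsection{Construction}

A class $Q$ of finite $\tau$-structures is \emph{homomorphism-closed} if it
contains every finite structure to which one of its members maps.

\begin{proposition}\label{prop:prog}
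Let $k\geq2$. Let $Q$ be homomorphism-closed and decided by a Turing machine that
takes at most $\exp_{k-1}(n^c)$ steps on structures with $n\geq2$ elements. From
$\tau$, the machine and $c$, one can compute a $\tau$-problem $\PP_Q$ of order
$k$ such that, for every $\tau$-structure $A$,
\[
A \text{ refutes } \PP_Q \iff \text{some member of $Q$ maps to } A .
\]
\end{proposition}

Fix $A$. A \emph{state} $s$ consists of a chain of distinct elements
$r_0,\dots,r_{n-1}$ of $A$, where $n\geq1$, and a relation
$H\subseteq A\times\{r_0,\dots,r_{n-1}\}$. We read $H\,x\,r$ as ``$x$ is treated
as $r$''. A state is passed as the four arguments $z=r_0$, $m=r_{n-1}$,
$S=\{(r_i,r_{i+1})\mid i<n-1\}$ and $H$. It determines a structure $K_s$ on the
chain, in which a constraint $R$ is interpreted by
\[
R^H(\bar u) \;:=\; \exists\bar x.\ R\,\bar x\land\textstyle\bigwedge_i H\,x_i\,u_i .
\]
The chain is ordered by $S$, so a machine can be simulated on it.
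Appendix~\ref{app:test} does this and proves the following.

\begin{lemma}\label{lem:test}
From the same data one can compute a program of order $k$, with a top-level
variable $\nm{Test}$, whose least fixed point over any $A$ makes $\nm{Test}$ true
at a state $s$ if and only if $K_s\in Q$.
\end{lemma}

Nothing is claimed about arguments that are not states. The problem $\PP_Q$
consists of this program and
\begin{align*}
\nm{Build}\ z\ m\ S\ H &= \nm{Test}\ z\ m\ S\ H\ \lor\
  \exists x.\,\bigl(\nm{Merge}\ z\ m\ S\ H\ x\ m\\
 &\qquad\qquad \land\ \nm{Build}\ z\ x\ (S+(m,x))\ (H+(x,x))\bigr)\\
\nm{Merge}\ z\ m\ S\ H\ x\ r &= \nm{Build}\ z\ m\ S\ (H+(x,r))\\
 &\qquad\land\ \bigl(r=z\ \lor\ \exists r'.\ S\,r'\,r\land
   \nm{Merge}\ z\ m\ S\ H\ x\ r'\bigr)\\
G&=\exists z.\ \nm{Build}\ z\ z\ \emptyset\ (\emptyset+(z,z)).
\end{align*}
For a state $s$ and $x\in A$, let $s[x,j]$ be $s$ with $(x,r_j)$ added to $H$.
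Every iterate satisfies $\alpha\leq T_P(\alpha)$, so induction on $i$ gives
\begin{equation}\label{eq:merge}
\alpha(\nm{Merge})\ s\ x\ r_i=1 \implies
\alpha(\nm{Build})\ s[x,j]=1\ \text{ for all } j\leq i .
\end{equation}
For the fixed point $\mu_A$, the same induction gives the converse.

\subsubsection{First direction}
Suppose that a member of $Q$ maps to $A$. Let $a_0,\dots,a_l$ list its image
without repetition. The substructure $C$ on these elements is in $Q$. Call a
state an \emph{$i$-state} if its chain is contained in $\{a_0,\dots,a_i\}$ and
$H$ is the graph of a function defined on exactly this set. We show by downward
induction on $i$ that $\mu_A$ makes $\nm{Build}$ true at every $i$-state $s$.

If $i=l$, then $H$ is a homomorphism from $C$ to $K_s$. So $K_s\in Q$ and
$\nm{Test}$ is true. If $i<l$, take $x=a_{i+1}$, which is not in the chain. The
state with $x$ appended and all the states $s[x,j]$ are $(i+1)$-states. Hence
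both conjuncts under $\exists x$ are true, by the inductive hypothesis and the
converse of \eqref{eq:merge}. With $z=a_0$, the goal calls $\nm{Build}$ at a
$0$-state. Thus $A$ refutes $\PP_Q$.

\subsubsection{Second direction}
Suppose that no member of $Q$ maps to $A$. Call a state \emph{faithful} if $H$ is
the identity on its chain. For such a state, $K_s$ is a substructure of $A$, so
$K_s\notin Q$. Hence $\nm{Test}$ is false at $s$ under $\mu_A$ and under every
iterate. We show by induction on $\xi$ that $\alpha_\xi$ makes $\nm{Build}$ false
at every faithful state.

The zero and limit stages are immediate. For stage $\xi+1$, evaluate the body of
$\nm{Build}$ under $\alpha_\xi$ at a faithful state $s$, and consider any
$x\in A$. If $x$ is not in the chain, the direct recursive call is at a faithful
state and is false. If $x=r_j$, then $s[x,j]=s$, so the call to $\nm{Merge}$ is
false by \eqref{eq:merge}. The goal calls $\nm{Build}$ only at faithful states.
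Thus $A$ does not refute $\PP_Q$, and Proposition~\ref{prop:prog} is proved.

\section{Classification of background theories}\label{sec:theories}

\subsection{Completeness of finite abstraction}

The main theorem makes no assumption on $\Th$, not even that its constraints are
decidable.

\begin{theorem}\label{thm:main}
Let $k\geq2$. Suppose that some $\tau$-problem of order $k$ is solvable over
$\Th$ but over no finite abstraction of $\Th$ on $\tau$. Then solvability over
$\Th$ of $\tau$-problems of order $k$ is $\Pi^0_1$-hard under many-one
reductions.
\end{theorem}

\begin{proof}
Let $\PP$ be such a problem and $Q$ the class of finite structures that refute
it. By Lemma~\ref{lem:basic}, $Q$ is homomorphism-closed, lies in $(k-1)\EXP$ and
is disjoint from $\Sat_\tau$. Let $t_i\in\mathbb{N}\cup\{\infty\}$ be the running
time of the $i$th Turing machine on empty input. With $B$ and $C$ ranging over
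finite $\tau$-structures, define
\[
Q_i=\{\,C \mid \text{every $B$ with $C\to B$ and $|B|\leq t_i$ is in } Q\,\}.
\]
This class is homomorphism-closed, because homomorphisms compose.

Let $C$ have $n$ elements. A homomorphism from $C$ to $B$ factors through a
substructure of $B$ with at most $n$ elements, and if that substructure is in
$Q$, so is $B$. We may therefore replace $t_i$ by $\min(t_i,n)$ in the
definition. This number is found by running machine $i$ for $n$ steps. There are
then $2^{n^{O(1)}}$ structures and maps to examine. Since $k\geq2$, we obtain a
machine deciding $Q_i$ in time $\exp_{k-1}(n^{c_i})$ for $n\geq 2$, and both the
machine and $c_i$ are computable from $i$. By Proposition~\ref{prop:prog}, we can
compute a problem $\PP_{Q_i}$ of order $k$ that is solvable over $\Th$ if and
only if $Q_i\cap\Sat_\tau=\emptyset$.

If $t_i=\infty$, then $Q_i=Q$, so $\PP_{Q_i}$ is solvable. If $t_i$ is finite,
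let $\BB$ consist of the structures outside $Q$ with at most $t_i$ elements, up
to isomorphism. The problem $\PP$ is solvable over $\BB$, so $\BB$ is not a
finite abstraction. Hence some $C\in\Sat_\tau$ maps to no member of $\BB$. This
says that $C\in Q_i$, so $\PP_{Q_i}$ is unsolvable. Thus $\PP_{Q_i}$ is solvable
exactly when machine $i$ does not halt. \qed
\end{proof}

A sound proof system with mechanically checkable proofs establishes only a
recursively enumerable set of problems. So if any such system is complete for
solvability at an order $k\geq2$ over $\Th$, then finite abstraction is already
complete there. This applies to refinement type systems with decidable
derivations, and to defunctionalization followed by any sound first-order solver.

\subsection{The decidable theories}

\begin{theorem}\label{thm:char}
Let $k\geq2$. Solvability over $\Th$ of problems of order $k$ is decidable if and
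only if all of the following hold.
\begin{enumerate}
\item[(a)] Membership in $\Sat_\tau$ is decidable, uniformly in $\tau$.
\item[(b)] Given $\tau$ and $\BB$, it is decidable whether $\BB$ is a finite
abstraction of $\Th$ on~$\tau$.
\item[(c)] For each $\tau$, every $\tau$-problem of order $k$ that is solvable
over $\Th$ is solvable over a finite abstraction of $\Th$ on $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a)--(c). Given a $\tau$-problem, search in parallel for a member of
$\Sat_\tau$ that refutes it and for a finite abstraction over which it is
solvable. Exactly one search succeeds, and it gives the answer.

Conversely, assume decidability. A finite structure is in $\Sat_\tau$ if and only
if the existential closure of the conjunction of its facts is an unsolvable goal.
This gives (a). For (b), let $Q$ be the class of finite structures that map to no
member of $\BB$. It is homomorphism-closed and decidable in time $2^{n^c}$, with
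the machine and $c$ computable from $\BB$. The set $\BB$ is a finite abstraction
if and only if $\PP_Q$ is solvable. Finally, (c) follows from
Theorem~\ref{thm:main}. \qed
\end{proof}

Under a bound on the cost of constraint solving, the criterion no longer mentions
programs.

\begin{theorem}\label{thm:dich}
Let $k\geq2$ and suppose that $\Sat_\tau$ is in $(k-1)\EXP$. If $\Th$ is bounded
on $\tau$, solvability of $\tau$-problems of arbitrary order is decidable.
Otherwise, solvability of $\tau$-problems of order $k$ is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
The first part is Lemma~\ref{lem:bounded}. For the second, let $Q$ be the
complement of $\Sat_\tau$ among finite structures. It is homomorphism-closed, and
$\PP_Q$ is solvable over $\Th$. Every member of $Q$ refutes $\PP_Q$. So a finite
abstraction over which $\PP_Q$ is solvable would be contained in $\Sat_\tau$,
making $\Th$ bounded. Theorem~\ref{thm:main} therefore gives hardness, and
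Lemma~\ref{lem:basic} gives membership in $\Pi^0_1$. \qed
\end{proof}

\begin{corollary}
Let $\tau$ be a finite set of formulas of linear integer arithmetic, or of
polynomial real arithmetic with rational coefficients. If $\tau$ is bounded, all
orders are decidable. Otherwise, order $2$ is $\Pi^0_1$-complete.
\end{corollary}

\begin{proof}
Eliminate the quantifiers from the finitely many formulas in advance. Then
$\Sat_\tau$ is in NP for the integers \cite{Pap81} and in PSPACE for the reals
\cite{Can88}. Apply Theorem~\ref{thm:dich} with $k=2$. \qed
\end{proof}

\subsection{Separation of the orders}

One might expect every unbounded theory to be undecidable. This is false, and the
time bound in Theorem~\ref{thm:dich} is the right one at every order. For a real
number $\theta\in(0,1)$, let $A_\theta$ be the interval $[0,2)$ with the two
constraints
\[
U\,x\,y \iff y\geq x+1,\qquad\qquad D\,x\,y\iff y\geq x-\theta .
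\]
We regard $A_\theta$ as a theory with one model. Let $\Cut(\theta)$ be the set of
fractions $p/q\in(0,\theta)$, with $p$ and $q$ written in unary. For
$r=p/q\in(0,1)$ in lowest terms, let $B_r$ be the structure on $\{0,\dots,2q-1\}$
in which $U\,i\,j$ means $j\geq i+q$ and $D\,i\,j$ means $j\geq i-p$. The next
two lemmas are proved in Appendix~\ref{app:hier}.

\begin{lemma}\label{lem:theta}
Let $\theta\in(0,1)$ and let $r\in(0,1)$ be rational.
\begin{enumerate}
\item[(i)] $B_r\to A_\theta$ if and only if $r\leq\theta$. If $\theta\leq r$,
then $A_\theta\to B_r$.
\item[(ii)] If $\theta$ is irrational, then $A_\theta$ is not bounded, and its
satisfiability problem is decidable in polynomial time with an oracle for
$\Cut(\theta)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:reals}
For every $k\geq1$, some irrational $\theta\in(0,1)$ has its cut in $k\EXP$ but
not in $(k-1)\EXP$. Some irrational $\theta\in(0,1)$ has a decidable cut that is
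in no $k\EXP$.
\end{lemma}

The Horn clause problem turns out to be decidable when the constant is
\emph{hard} to compute.

\begin{theorem}\label{thm:theta}
Let $\theta\in(0,1)$ be irrational, with $\Cut(\theta)$ decidable.
\begin{enumerate}
\item[(i)] If $k\geq1$ and $\Cut(\theta)\notin(k-1)\EXP$, then solvability of
order $k$ over $A_\theta$ is decidable.
\item[(ii)] If $k\geq2$ and $\Cut(\theta)\in(k-1)\EXP$, then it is
$\Pi^0_1$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given $\PP$ of order $k$, let $I$ be the set of rationals $r\in(0,1)$ such
that $B_r$ refutes $\PP$. In unary notation, $I$ is in $(k-1)\EXP$ by
Lemma~\ref{lem:basic}(iii). So $I$ is not the complement of $\Cut(\theta)$ in
$\mathbb{Q}\cap(0,1)$. Hence there is an $r<\theta$ in $I$ or an $r>\theta$
outside $I$, and we can search until we find one. In the first case
$B_r\to A_\theta$, so $\PP$ is unsolvable. In the second case $A_\theta\to B_r$,
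so $\PP$ is solvable.

(ii) Combine Lemma~\ref{lem:theta}(ii) with Theorem~\ref{thm:dich}. \qed
\end{proof}

For example, order $2$ is undecidable when $\theta=\sqrt2-1$. The algorithm in
(i) does not depend on $k$. Lemma~\ref{lem:reals} thus gives the following.

\begin{corollary}\label{cor:hier}
For every $k\geq1$ there is a $\theta$ such that, over $A_\theta$, order $k$ is
decidable and order $k+1$ is $\Pi^0_1$-complete. Over this theory, no computable
translation from order $k+1$ to order $k$ is sound and complete. There is also a
$\theta$ such that $A_\theta$ is not bounded and solvability at arbitrary order
is decidable.
\end{corollary}

So a general defunctionalization algorithm must change the background theory, as
that of \cite{PRO18} does, even if it is only required to remove one order.

\section{Classification of sorts}\label{sec:sorts}

\subsection{Monadic parameters}

The following program, with goal
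$\nm{Loop}\ (\lambda y.\false)\ (\lambda y.\true)$, is solvable over the
integers, because $f$ and $g$ remain disjoint:
\[
\nm{Loop}\ f\ g=(\exists y.\ f\,y\land g\,y)\ \lor\
\exists x.\ \nm{Loop}\ (\lambda y.\ f\,y\lor y=x)\ (\lambda y.\ g\,y\land y\neq x).
\]
Every finite abstraction has a member in which the constraint $\neq$ relates some
element to itself, and that member refutes the problem. Nevertheless, the problem
belongs to a decidable class, because its closures are unary.

A sort is \emph{$\iota$-free} if $\iota$ does not occur in it. The sort
$\sigma_1\to\dots\to\sigma_m\to o$ is \emph{monadic} if at most one $\sigma_i$ is
$\iota$ and all the others are $\iota$-free. Thus $\iota\to o$ and
$(o\to o)\to\iota\to o$ are monadic, whereas $\iota\to\iota\to o$ and
$(\iota\to o)\to o$ are not.

Let $\Srt$ be a decidable set of relational sorts that contains the relational
argument sorts of each of its members. A problem has \emph{parameters in $\Srt$}
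if every $\lambda$-bound variable, and every argument of a top-level variable,
has its sort in $\Srt\cup\{\iota\}$. The number of arguments of a top-level
variable is not restricted. The example has parameters in $\{\iota\to o\}$.

\subsection{Well-quasi-ordered theories}

\begin{definition}
$\Th$ is \emph{well-quasi-ordered} on $\tau$ if the following holds for each
$l$. In every infinite sequence of members of $\Age_\tau$, each expanded by $l$
arbitrary unary relations, some structure maps to a later one.
\end{definition}

A \emph{gap-order constraint} is a positive Boolean combination of atoms $x=y$,
atoms $x+c<y$ with $c\in\mathbb{N}$, and formulas of linear integer arithmetic
with one free variable. These include $<$, $\leq$, $\neq$, comparisons with
constants, and congruences on one variable. The results of this subsection are
proved in Appendix~\ref{app:sorts}.

\begin{lemma}\label{lem:gap}
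Let $\tau$ be a finite set of gap-order constraints over $\mathbb{Z}$, or of
relations first-order definable with constants in $(\mathbb{Q},<)$. Then the
theory is well-quasi-ordered on $\tau$, and $\Age_\tau$ is decidable.
\end{lemma}

\begin{theorem}\label{thm:sorts}
Suppose that $\Th$ is well-quasi-ordered on $\tau$ and that $\Age_\tau$ is
decidable. Solvability of $\tau$-problems with parameters in $\Srt$ is decidable
if $\Th$ is bounded on $\tau$ or every sort in $\Srt$ is monadic. In all other
cases it is $\Pi^0_1$-complete.
\end{theorem}

In particular, HoCHC with monadic parameters and gap-order constraints is
decidable, although its closures may hold unboundedly many distinct integers.
The cost is necessarily high.

\begin{proposition}\label{prop:ack}
Over an infinite set with the constraint $\neq$, solvability of problems with
parameters in $\{\iota\to o\}$ is not primitive recursive.
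\end{proposition}

\section{Conclusion}\label{sec:concl}

\subsection{Summary}

Above first order, a background theory has a decidable Horn clause problem
exactly when finite abstraction is complete and effective for it. For finitely
many constraints with satisfiability in exponential time, this means that the
constraints are bounded. Further decidable classes over such theories must
therefore restrict the programs. For well-quasi-ordered theories with decidable
$\Age_\tau$, monadicity is the exact restriction needed on parameter sorts.

\subsection{Future work}

\paragraph{First-order clauses}
Theorem~\ref{thm:main} fails at order $1$. Over $(\mathbb{Q},<)$ that order is
decidable, but the goal $\exists x.\,x<x$ is solvable and is refuted by a member
of every finite abstraction. We do not classify the theories that are decidable
at order $1$.

\paragraph{Sorts over other theories}
Proposition~\ref{prop:prog} uses relations whose arity depends on $Q$. We do not
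know the classification by sorts without the well-quasi-order hypothesis.

\paragraph{Recognising boundedness}
We give no algorithm that decides whether a finite set of arithmetic constraints
is bounded.

\appendix

\section{Supplements for the preliminaries}\label{app:prelim}

\begin{proof}[of Lemma~\ref{lem:basic}]
We prove (i) and (ii) together. For each finite substructure $F$ of $A$, let
$h_F:F\to B_F$ be a homomorphism. A statement holds \emph{eventually} if it holds
for all $F$ containing some fixed finite set. Relate elements
$a\in\sem{A}{\sigma}$ to families $b=(b_F)$, where $b_F\in\sem{B_F}{\sigma}$, as
follows.
\begin{itemize}
\item At $\iota$, let $a\preceq b$ if $b_F=h_F(a)$ eventually.
\item At $o$, let $a\preceq b$ if $a=0$, or $b_F=1$ eventually.
\item At an arrow sort, let $a\preceq b$ if $a\,a'\preceq(b_F\,b'_F)$ whenever
$a'\preceq b'$.
\end{itemize}
By induction on terms, related valuations give related denotations. Constraints
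and equalities are preserved by the $h_F$. Two statements that hold eventually
hold together eventually, which deals with $\land$. For $\exists$, a witness $a$
gives the family $h_F(a)$, completed arbitrarily where $a\notin F$. The remaining
cases follow from the definition.

At a relational sort, the elements related to a fixed family are closed under
arbitrary joins, since joins are pointwise. Each $\mu_{B_F}$ is a fixed point.
Transfinite induction therefore relates every iterate over $A$, and hence
$\mu_A$, to $(\mu_{B_F})$. So if $A$ refutes $\PP$, then eventually $B_F$ does.
Take $B_F=B$ for (i) and $B_F=F$ for (ii).

For (iii), consider a structure with $n\geq2$ elements. A fixed sort of order $j$
has $\exp_j(n^{O(1)})$ values, which can be listed within the same time bound. A
value of order at most $k$ is a table of $\exp_{k-1}(n^{O(1)})$ bits. Bound
variables have order less than $k$, so one application of $T_P$ takes time
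$\exp_{k-1}(n^{O(1)})$. Each step before the fixed point sets a further bit. The
same algorithm works for $n=1$. \qed
\end{proof}

\section{Supplements for computing with closures}\label{app:test}

This appendix proves Lemma~\ref{lem:test}. The counters follow
\cite{Jon01,CNR19}. Fix a state whose chain has $n\geq2$ elements; the case $n=1$
is treated at the end. Every top-level variable below takes $z,m,S,H$ as
additional arguments, which we suppress. Terms are evaluated in the least fixed
point, where the definitions hold as equations. Each recursion decreases a
represented number, so each stated meaning follows by induction on that number.

\subsection{Counters}

A \emph{counter of size $L$} represents the numbers $0,\dots,L-1$ by tuples of
values of fixed sorts. A number may have several representations. The counter
provides three abbreviations, with the following behaviour when $u$
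represents~$i$.
\begin{itemize}
\item $\zero(u)$ is true if and only if $i=0$.
\item $[v:=\max]\,F$ is the value of $F$ at some representation $v$ of $L-1$.
\item $[v:=u-1]\,F$ is false if $i=0$. Otherwise it is the value of $F$ at some
representation $v$ of $i-1$.
\end{itemize}
The bracketed prefixes bind more tightly than $\land$ and $\lor$.

For $d\geq1$, the $d$-tuples of chain elements in lexicographic order form a
counter of size $n^d$, with values of order $0$. Here $\zero(u)$ is
$\bigwedge_i u_i=z$, the maximum is $(m,\dots,m)$, and $[v:=u-1]\,F$ is
\[
\exists v.\ F\land\bigvee_{i}\Bigl(S\,v_i\,u_i\land\bigwedge_{j<i}v_j=u_j
\land\bigwedge_{j>i}(u_j=z\land v_j=m)\Bigr).
\]

From a counter of size $L$ with values of order $j$, we build one of size $2^L$
with values of order $j+1$. A pair $f=(f_0,f_1)$ of predicates on the old tuples
represents $x$ if, whenever $u$ represents $i$, the value $f_b\,u$ is true
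exactly when bit $i$ of $x$ is $b$. Define
\begin{align*}
\nm{Low}\ f\ u&=f_0\,u\land\bigl(\zero(u)\lor[v:=u-1]\,\nm{Low}\ f\ v\bigr)\\
\nm{One}\ f\ u&=f_1\,u\lor[v:=u-1]\,\nm{One}\ f\ v .
\end{align*}
These say that bits $0,\dots,i$ are all $0$, and that one of them is $1$,
respectively. Let $\zero(f)$ be $[u:=\max]\,\nm{Low}\ f\ u$. Obtain
$[g:=\max]\,F$ by substituting $(\lambda u.\false,\lambda u.\true)$ for $g$. Let
$[g:=f-1]\,F$ be the conjunction of $[u:=\max]\,\nm{One}\ f\ u$ with the result
of substituting in $F$, for $b=0,1$,
\begin{align*}
g_b:=\lambda u.\ &\bigl(f_{1-b}\,u\land(\zero(u)\lor[v:=u-1]\,\nm{Low}\ f\ v)\bigr)\\
 &\lor\bigl(f_b\,u\land[v:=u-1]\,\nm{One}\ f\ v\bigr).
\end{align*}
This is correct because subtracting one flips a bit exactly when all lower bits
are $0$. Applying the construction $k-1$ times gives a counter of size
$\exp_{k-1}(n^d)$, with values of order $k-1$ and definitions of order $k$.

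\subsection{Simulation of the machine}

Let $e\geq1$ bound the arities in $\tau$, and let $\Gamma$ be the power set of
$\tau$. A word $w:\{0,\dots,n-1\}^e\to\Gamma$ codes a structure $C_w$ on
$\{0,\dots,n-1\}$. In it, $R$ holds of a tuple if that tuple is a prefix of some
$u$ with $R\in w(u)$. Every structure on this set has a code. We pass $w$ as a
family $(w_a)_{a\in\Gamma}$ of $e$-ary relations on the chain, where $w_a\,u$
means $w(u)=a$.

From the given machine, construct a one-tape machine $W$ that decides whether
$C_w\in Q$. It starts on a marker in cell $0$, with the letters of $w$ in cells
$1,\dots,n^e$ in decreasing order of position. It never visits a negative cell,
it finishes on the marker, and its final configurations repeat forever. The
overhead is polynomial, so we can compute $d$ such that $W$ takes fewer than
$L=\exp_{k-1}(n^d)$ steps for all $n\geq2$.

The \emph{content} of a cell is its letter, together with the control state if
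the head is there. Let $\mathsf{blank}$ be the content of an unused cell, and let
$\mathsf{start}$ and $\mathsf{acc}$ be the initial and accepting contents of cell
$0$. Let $c(t,p)$ be the content of cell $p-t$ at time $t$. Then
$c(t,p)=\mathsf{blank}$ for $p<0$, and the local transition rule $\gamma$ of $W$
satisfies
\[
c(t,p)=\gamma\bigl(c(t-1,p-2),\,c(t-1,p-1),\,c(t-1,p)\bigr).
\]

Below, $t,t',p,q$ belong to the counter of size $L$, and $u,v$ to the counter of
size $n^e$. A condition on the content $a$ stands for $\true$ or $\false$, and
$w_a$ is empty for $a\notin\Gamma$. Suppressing the argument $w$, define
\begin{align*}
\nm{Read}_a\ p\ u&=(\zero(p)\land w_a\,u)\\
&\quad\lor[q:=p-1]\bigl([v:=u-1]\,\nm{Read}_a\ q\ v
   \lor(\zero(u)\land a=\mathsf{blank})\bigr)\\
\nm{Init}_a\ p&=(\zero(p)\land a=\mathsf{start})
   \lor[q:=p-1][u:=\max]\,\nm{Read}_a\ q\ u\\
\nm{Cell}^0_a\ t\ p&=(\zero(t)\land\nm{Init}_a\ p)\lor[t':=t-1]
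  \bigvee_{\gamma(a_2,a_1,a_0)=a}\ \bigwedge_{i=0}^{2}\nm{Cell}^i_{a_i}\ t'\ p\\
\nm{Cell}^{i+1}_a\ t\ p&=(\zero(p)\land a=\mathsf{blank})
   \lor[q:=p-1]\,\nm{Cell}^i_a\ t\ q\qquad(i=0,1).
\end{align*}
By induction on $p$, $\nm{Read}_a\ p\ u$ says that $a=w(u-p)$ if $p\leq u$, and
that $a=\mathsf{blank}$ otherwise. So $\nm{Init}_a\ p$ says that $c(0,p)=a$. By
induction on $t$ and then on $i$, $\nm{Cell}^i_a\ t\ p$ says that $c(t,p-i)=a$.
Hence
\[
\nm{Accept}\ w=[t:=\max][p:=\max]\,\nm{Cell}^0_{\mathsf{acc}}\ t\ p
\]
is true if and only if $C_w\in Q$.

\subsection{The definition of $\nm{Test}$}

We can check that a fact holds in $K_s$, but not that it fails. We therefore
guess a word all of whose facts hold. For $a\in\Gamma$, let $\mathsf{ok}_a(u)$ be
the conjunction, over $R\in a$, of $R^H$ applied to the prefix of $u$ of the
appropriate length. Let $w^a$ be $w$ with the tuple $u$ added to $w_a$. Define
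\[
\nm{Guess}\ w\ u=\bigvee_{a\in\Gamma}\Bigl(\mathsf{ok}_a(u)\land
\bigl((\zero(u)\land\nm{Accept}\ w^a)\lor[v:=u-1]\,\nm{Guess}\ w^a\ v\bigr)\Bigr).
\]
Identify $i$ with $r_i$. Then $[u:=\max]\,\nm{Guess}\ \emptyset\ u$ is true if
and only if all facts of some $C_w\in Q$ hold in $K_s$. Since $Q$ is
homomorphism-closed and $K_s$ itself has a code, this is equivalent to
$K_s\in Q$.

Finally, compute the set $\Gamma_1$ of letters that code one-element members of
$Q$, and put
\[
\nm{Test}=\Bigl(z=m\land\bigvee_{a\in\Gamma_1}\mathsf{ok}_a(z,\dots,z)\Bigr)
\lor\bigl((\exists y.\,S\,z\,y)\land[u:=\max]\,\nm{Guess}\ \emptyset\ u\bigr).
\]
At a state, the guard $z=m$ holds exactly when $n=1$, and $\exists y.\,S\,z\,y$
holds exactly when $n\geq2$. All parameters have order at most $k-1$, since
$k\geq2$. This proves Lemma~\ref{lem:test}.

\section{Supplements for the separation of the orders}\label{app:hier}

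\begin{proof}[of Lemma~\ref{lem:theta}]
(i) Let $r=p/q$. If $r\leq\theta$, then $i\mapsto i/q$ maps $B_r$ to $A_\theta$.
If $\theta\leq r$, then $x\mapsto\lfloor qx\rfloor$ maps $A_\theta$ to $B_r$.

Suppose that $B_r\to A_\theta$. Starting at $0$ in $B_r$, move from $i$ to $i+q$
along $U$ if $i<p$, and to $i-p$ along $D$ otherwise. This walk stays in
$\{0,\dots,p+q-1\}$, so it contains a cycle. If the cycle has $u$ steps along $U$
and $v$ steps along $D$, then $uq=vp$ and $v>0$. Adding the inequalities along
its image in $A_\theta$ gives $u-v\theta\leq0$. Thus $r=u/v\leq\theta$.

(ii) Let $C$ have at most $n$ elements. Give its $U$-edges weight $1$ and its
$D$-edges weight $-\theta$. Then $C\to A_\theta$ if and only if no simple cycle
has positive weight and every simple path has weight less than $2$. Necessity
follows by adding inequalities. For sufficiency, send each element to the
greatest weight of a possibly empty walk ending there, which is attained by a
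simple path.

Each of these conditions is constant in $\theta$ or compares $\theta$ with a
fraction of denominator at most $n$. Remove all such fractions from $(0,1)$, and
let $J_n$ be the remaining open interval that contains $\theta$. For every
$\theta'\in J_n$, we have $C\to A_\theta$ if and only if $C\to A_{\theta'}$. The
endpoints of $J_n$ are found with $O(n^2)$ queries of length $O(n)$. Taking
$\theta'$ to be its midpoint leaves a longest-path problem with rational weights,
which is solvable in polynomial time.

Suppose that $A_\theta$ had a finite abstraction $\BB\subseteq\Sat_\tau$, where
$\tau=\{U,D\}$, with members of size at most $n$. Choose rationals
$r<r'<\theta$ in $J_n$. By (i), $B_{r'}\in\Sat_\tau$, so $B_{r'}$ maps to a
member of $\BB$. That member maps to $A_r$. Now (i) gives $r'\leq r$, a
contradiction. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:reals}]
There is a set $X$ of positive integers such that $n\in X$ is decidable in time
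$O(\exp_k(n^3))$ but not in time $\exp_k(O(n))$. Indeed, identify a binary word
$w$ of length $l$ with the number written $1w$, and apply the time hierarchy
theorem to the bounds $\exp_k(8^l)$ and $\exp_k(4^l)$. Let $\theta$ be the
continued fraction $[0;a_1,a_2,\dots]$, where $a_n=2$ if $n\in X$ and $a_n=1$
otherwise. It is irrational and lies in $(0,1)$.

To compare $p/q$ with $\theta$, compute two consecutive convergents with
denominators greater than $q$. The number $\theta$ lies strictly between them and
$p/q$ does not, which settles the comparison. Denominators grow exponentially, so
only $O(\log q)$ of the $a_n$ are needed. Hence $\Cut(\theta)\in k\EXP$.

Conversely, given $a_1,\dots,a_{n-1}$, we find $a_n$ by comparing $\theta$ with
$[0;a_1,\dots,a_{n-1},2]$, whose denominator is at most $3^n$. This works because
$t\mapsto[0;a_1,\dots,a_{n-1},t]$ is strictly monotone, and the $n$th complete
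quotient of $\theta$ lies in $(a_n,a_n+1)$. If $\Cut(\theta)$ were in
$(k-1)\EXP$, we could therefore decide $n\in X$ in time $\exp_k(O(n))$.

For the last claim, use the same construction with a decidable set $X$ that is
not decidable in elementary time. \qed
\end{proof}

\section{Supplements for the classification of sorts}\label{app:sorts}

\begin{proof}[of Lemma~\ref{lem:gap}]
Membership in $\Age_\tau$ is expressed by a sentence of Presburger arithmetic or
of dense order, so it is decidable.

For gap-order constraints, let $g$ exceed every $c$ in an atom $x+c<y$ of $\tau$.
Represent a finite set $a_1<\dots<a_n$ with added unary relations by a word. Its
$i$th letter records which of these relations, and which one-variable formulas of
$\tau$, hold of $a_i$. It also records $\min(a_i-a_{i-1},g)$, or $g$ when $i=1$.
The alphabet is finite, so in any infinite sequence some word is a subsequence of
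a later one \cite{Hig52}. The induced map $h$ preserves the unary information.
It satisfies $h(a_j)-h(a_i)\geq\min(a_j-a_i,g)$ for $j=i+1$, and hence for all
$i<j$. So it preserves all the atoms and their positive combinations.

For $(\mathbb{Q},<)$, eliminate quantifiers. Use the same words without the gaps,
recording the position of each element relative to the constants. \qed
\end{proof}

We now prove Theorem~\ref{thm:sorts}. The bounded case is
Lemma~\ref{lem:bounded}. Also, $\Sat_\tau$ is decidable, because a structure
belongs to it exactly when it maps to a member of $\Age_\tau$ that is no larger.
So solvability is in $\Pi^0_1$. It remains to prove decidability for monadic
sorts and hardness in the other cases.

\subsection{First direction: monadic sorts}

Assume that every sort in $\Srt$ is monadic. By induction on terms, every
argument sort of a subterm is then $\iota$ or monadic. An $\iota$-free sort
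denotes a computable finite lattice that does not depend on the structure.

For a variable $X$ of monadic sort, introduce a symbol $X_{\bar d}$ for each
tuple $\bar d$ of values of its $\iota$-free arguments. The symbol is unary if
$X$ has an argument of sort $\iota$, and nullary otherwise. A value of $X$
interprets these symbols and is determined by them.

Fix a finite list of individual and monadic variables. A \emph{point} is a
structure in $\Age_\tau$ with a valuation of these variables. One point is below
another if some homomorphism between them preserves the individual variables and
the symbols $X_{\bar d}$. This is a well-quasi-order, since individuals and
nullary symbols can be coded by unary relations. Call a set of points
\emph{positive} if it is defined by an existential positive first-order formula
in $\tau$, equality and these symbols. Positive sets are upward closed.

Inclusion of positive sets is decidable. Suppose that a point satisfies $\varphi$
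but not $\psi$. Restrict it to a non-empty subset containing the values of the
individual variables and witnesses for $\varphi$. The result is again a point,
since monadic values restrict to monadic values, and it still satisfies $\varphi$
but not $\psi$. So it suffices to inspect the points up to a computable size.
These can be listed because $\Age_\tau$ is decidable.

Suppose that we have a valuation of $\Delta$ over each member of $\Age_\tau$, and
for each top-level $Y$ an existential positive formula defining $Y\,\bar y$ at all
points. We claim that such a formula can be computed for $M\,\bar y$, for every
relational subterm $M$, where $\bar y$ is a full list of fresh arguments. The
proof is by induction on $M$.
\begin{itemize}
\item Top-level variables are covered by the assumption. Constraints, equalities,
connectives and $\exists$ are immediate. Abstraction and application to an
individual only rename variables.
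\item Let $M$ be a monadic variable $X$, with $\iota$-free arguments $y_j$ and
possibly an individual argument $y$. Take
\[
\bigvee_{\bar d}\Bigl(X_{\bar d}(y)\land\bigwedge_j\
\bigwedge_{\bar e\,:\,d_j\bar e=1}(y_j)_{\bar e}\Bigr).
\]
The inner conjunction says that $d_j\leq y_j$ for all $j$. The formula is correct
because $X$ is monotone.
\item Let $M$ be $M_1\,M_2$ with $M_2$ of monadic sort. Take formulas $\varphi$
for $M_1\,X\,\bar y$ and $\psi$ for $M_2\,\bar z$. Replace each atom
$X_{\bar d}(y)$ of $\varphi$ by an instance of $\psi$, avoiding capture. In this
instance, the individual argument in $\bar z$, if any, becomes $y$, and each
nullary symbol $(z_j)_{\bar e}$ becomes the truth value $d_j\,\bar e$.
\end{itemize}

Starting from $\false$, we can thus compute formulas for the iterates
$\alpha_0,\alpha_1,\dots$ that are valid over all of $\Age_\tau$ at once. For
each top-level variable, they define an increasing chain of upward closed sets in
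a well-quasi-order. Hence $\alpha_{n+1}=\alpha_n$ throughout $\Age_\tau$ for some
$n$, which the inclusion test detects. This iterate is the least fixed point over
every member of $\Age_\tau$. The problem is solvable if and only if the resulting
positive set for $G$ is empty, and this is decidable.

The procedure is uniform in $\tau$ whenever the test for $\Age_\tau$ is, as it is
in Lemma~\ref{lem:gap}.

\subsection{Second direction: other sorts}

Assume that $\Th$ is not bounded on $\tau$ and that $\Srt$ contains a sort that
is not monadic.

\paragraph{A substitute for disequality}
Let $V$ be the class of triples $(B,a,b)$, with $B\in\Age_\tau$ and $a,b\in B$,
such that no homomorphism from $B$ to a model identifies $a$ and $b$. By the
well-quasi-order hypothesis, $V$ has a finite subset $V_0$ such that every member
of $V$ receives a homomorphism from a member of $V_0$ preserving the two
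distinguished elements. Let $\delta(x,y)$ say that some member of $V_0$ maps to
the ambient structure with $a\mapsto x$ and $b\mapsto y$. This is a goal term of
order $1$, and $\delta(x,x)$ is false in every model.

Given $n$, choose $C\in\Sat_\tau$ all of whose homomorphisms to models take more
than $n$ values. Among these homomorphisms choose one with the fewest values, and
let $B$ be the substructure on its image. By minimality, every homomorphism from
$B$ to a model is injective. So $(B,a,b)\in V$ for all distinct $a,b\in B$. Thus
some model has more than $n$ elements that are pairwise related by $\delta$.

\paragraph{Storing edges}
Take a non-monadic $\kappa\in\Srt$ of least size. Either $\kappa$ has two
arguments of sort $\iota$, or it has a relational argument sort $\nu$ that is not
$\iota$-free. In the second case $\nu\in\Srt$ is monadic by minimality, so $\nu$
has an argument of sort $\iota$. In the first case put $\nu=\kappa$.

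We use $\nu$ as if it were $\iota\to o$. We use $\kappa$ as if it were
$\iota\to\iota\to o$ in the first case and $\nu\to o$ in the second. Other
arguments are ignored in abstractions, and are filled in applications with the
individual $z$ below or with a universal relation. By the closure condition on
$\Srt$, all parameters remain in $\Srt$. For $E$ of sort $\kappa$, define in the
first case
\begin{align*}
E\oplus\{u,v\}&:=E+(u,v)+(v,u), &\mathsf{edge}(E,u,v)&:=E\,u\,v,\\
\intertext{and in the second case}
E\oplus\{u,v\}&:=\lambda p.\ E\,p\lor(p\,u\land p\,v),
 &\mathsf{edge}(E,u,v)&:=E\,(\lambda y.\ y=u\lor y=v).
\end{align*}
Suppose that $E$ is built from $\emptyset$ by adding two-element sets. In both
cases, $\mathsf{edge}(E,u,v)$ holds exactly when $\{u,v\}$ was added.

\paragraph{The reduction}
Halting of a two-counter machine started with both counters zero is
$\Sigma^0_1$-complete \cite{Min67}. Given such a machine with initial instruction
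$\ell_0$, define for $b\in\{0,1\}$
\begin{align*}
\nm{Grow}_b\ z\ m\ E_0\ E_1\ N&=\nm{Run}_{\ell_0,0,0}\ z\ E_0\ E_1\ z\ z\\
&\quad\lor\exists x.\ N\,x\land
 \nm{Grow}_{1-b}\ z\ x\ E_0'\ E_1'\ (\lambda y.\ N\,y\land\delta(x,y)),
\end{align*}
where $E'_b=E_b\oplus\{m,x\}$ and $E'_{1-b}=E_{1-b}$. The goal is
\[
\exists z.\ \nm{Grow}_0\ z\ z\ \emptyset\ \emptyset\ (\lambda y.\,\delta(z,y)).
\]
In a model, it calls $\nm{Run}$ for exactly the sequences $z=a_0,\dots,a_n$ with
$\delta(a_i,a_j)$ for all $i<j$. These elements are distinct, and $E_b$ holds the
edges $\{a_i,a_{i+1}\}$ with $i\equiv b\pmod 2$.

In $\nm{Run}_{\ell,b_1,b_2}\ z\ E_0\ E_1\ x_1\ x_2$, value $i$ of counter $j$ is
represented by $x_j=a_i$ and $b_j=i\bmod2$. Write $\nm{Run}_{\ell'}$ for the call
at instruction $\ell'$ with nothing else changed. Write $\nm{Run}_{\ell'}[y]$ for
the call in which $x_j$ is also replaced by $y$ and $b_j$ by $1-b_j$. The body for
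a halting instruction is $\true$. For ``increment counter $j$ and go to $\ell'$''
it is
\[
\exists y.\ \mathsf{edge}(E_{b_j},x_j,y)\land\nm{Run}_{\ell'}[y].
\]
For ``if counter $j$ is zero go to $\ell'$, else decrement it and go to
$\ell''$'' it is
\[
(x_j=z\land\nm{Run}_{\ell'})\ \lor\
\exists y.\ \mathsf{edge}(E_{1-b_j},x_j,y)\land\nm{Run}_{\ell''}[y].
\]
The only possible neighbour of $a_i$ is $a_{i+1}$ in $E_{b_j}$ and $a_{i-1}$ in
$E_{1-b_j}$. So the initial call is true in the least fixed point exactly when
the machine halts without a counter exceeding $n$. Arbitrarily large $n$ occur in
models. The problem is therefore solvable if and only if the machine does not
halt. This completes the proof of Theorem~\ref{thm:sorts}.

\subsection{The lower bound for monadic parameters}

\begin{proof}[of Proposition~\ref{prop:ack}]
Consider nondeterministic counter machines with increment, guarded decrement and
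reset, but no zero test. Reachability of a control state in these machines, which
is coverability for reset nets, is not primitive recursive \cite{Sch10}.

Introduce a top-level variable for each control state, with one parameter
$X:\iota\to o$ for each counter. The value of the counter is the cardinality of
$X$. The target state has body $\true$, and every other body is the disjunction of
its outgoing transitions. An increment guesses $x$ and passes
$\lambda y.\ X\,y\lor y=x$. A decrement guesses $x$ with $X\,x$ and passes
$\lambda y.\ X\,y\land y\neq x$. A reset passes $\emptyset$. The goal calls the
initial state with empty sets.

Choosing a new element at each increment simulates any run. Choosing an old one
only loses an increment, and a transition enabled with smaller counters is enabled
with larger ones. So the goal is true exactly when the target is reachable. \qed
\end{proof}

\end{document}
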